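# The Exact Minimax Cost of Compressing Locally Differentially Private Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah et al. (2022) showed that a class of $\varepsilon$-locally differentially private (LDP) mechanisms can be approximately simulated with $O(\varepsilon)$ bits and shared randomness, without raising $\varepsilon$. We determine the best possible guarantee of this kind, over all $\varepsilon$-LDP mechanisms. For every number $n$ of users, number $N$ of messages, privacy level of the messages and $f$-divergence, the minimax simulation error equals the divergence between two explicit binomial laws, maximized over one parameter. When the privacy level may not increase, reproducing one report within total variation $\delta$ takes $N\sim\sinh^2(\varepsilon/2)/(2\pi\delta^2)$ messages, and reproducing $n$ reports takes $\log n+O(1)$ bits per user. The standard mechanisms are cheaper. For fixed $\varepsilon$, the optimal relative excess error over PrivUnit in high dimension is $\Theta(1/N)$. Subset Selection can be compressed to $\varepsilon\log e+O(1)$ expected bits with no loss in privacy or accuracy.

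## 1 Introduction

In federated learning and analytics, each device randomizes its data before reporting to a server. The most accurate randomizers produce long reports, although privacy forces those reports to carry little information. If the device and the server share a random list of candidate reports, the device can send an index into the list instead. The server sees both the list and the index, so the index must be private given the list.

Three quantities then compete: the length of the index, its privacy level, and the distance between the decoded report and the intended one. Shah et al. (2022) gave two ways to balance them. Minimal Random Coding (MRC) applies to every $\varepsilon$-LDP mechanism, but its pure privacy guarantee is $2\varepsilon$. A modified version (MMRC) keeps the level $\varepsilon$, but applies only to *cap-based* mechanisms, whose density takes two values. Both are approximate, and no matching lower bound on the approximation error was given. This leaves a basic question: *with $N$ messages and a prescribed privacy level, exactly how well can an arbitrary $\varepsilon$-LDP mechanism be simulated?* We answer it for all values of the parameters.

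### 1.1 Our Contributions

Our main result is an exact formula for the minimax simulation error (Theorem 3.2). One scheme, which we call Quota Coding, attains it for all $n$ and all $f$-divergences at once. The converse allows arbitrary shared randomness, sequential interaction and joint decoding.

At privacy level $\varepsilon$, the formula shows that
$$\log\frac{\sinh^2(\varepsilon/2)}{2\pi\delta^2}+o(1)$$
bits are necessary and sufficient for total variation error $\delta\to0$ (Corollary 3.1). For $\varepsilon\ge1$ this is $\varepsilon\log e+2\log(1/\delta)+O(1)$. The bound behind Theorem 3.5 of Shah et al. asks for about $2\varepsilon\log e+4\log(1/\delta)$ bits. So we halve the length, remove the cap-based assumption, and show that no further improvement is possible. The output of Quota Coding can also be debiased for every mechanism (Theorem 3.1).

We then treat the two applications of Shah et al. For mean estimation, $O(e^\varepsilon/\lambda)$ messages give $(1+\lambda)^2$ times the error of PrivUnit for $\lambda\le1$, compared with their $\tilde O(e^{2\varepsilon}/\lambda^2)$. The dependence on $\lambda$ is optimal (Theorems 4.1 and 4.2). For frequency estimation, we simulate Subset Selection exactly at level $\varepsilon$, with an expected length that is bounded independently of the dimension and is within five bits of optimal (Theorem 5.1). Proofs are in the Appendix.

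### 1.2 Related Work

Bassily and Smith (2015) compress general LDP reports at the price of discarding some of them. Bun et al. (2019) approximate an $n$-user protocol with $O(\log\log n)$ bits per user and a constant-factor increase in $\varepsilon$. Feldman and Talwar (2021) avoid this increase by using pseudorandom generators, under computational assumptions. The Poisson private representation of Liu et al. (2024) reproduces any mechanism exactly, at level $2\alpha\varepsilon$ for a parameter $\alpha>1$. It also adapts its length to the mutual information and covers metric privacy, which we do not consider.

Bang and Lee (2026) study RAPPOR-type channels. They show that exact simulation at the original privacy level needs a number of bits that grows with the report length. They also show that $O(\eta^{-2})$ messages suffice at level $\varepsilon+\eta$. The flow argument for the latter result involves a truncated binomial mean, as does our formula (2). They do not determine the error achievable with a given number of messages.

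For mean estimation, Isik et al. (2023) introduced the $k$-closest encoding. They argued that it approaches PrivUnit as $N$ grows, without giving a rate. Theorem 4.1 analyzes their encoding, and Quota Coding combines its weighting rule with the thresholds of MMRC. For frequency estimation, Nam et al. (2023) simulate Subset Selection on $d$ symbols with subsets of size $s$ exactly, using $\log(d/\gcd(d,s))$ bits. This is optimal among resolutions of block designs, but equals $\log d$ when $d$ and $s$ are coprime.

## 2 Preliminaries

Logarithms are to base 2, $y_+=\max(y,0)$, and $\Phi$ is the standard normal distribution function. Throughout, $\varepsilon,\varepsilon'>0$, $\kappa=e^\varepsilon$ and $\kappa'=e^{\varepsilon'}$.

### 2.1 Local Differential Privacy

A mechanism $q$ from a set $\mathcal X$ to a measurable space $\mathcal Z$ is $\varepsilon$-LDP if $q(S|x)\le\kappa\, q(S|x')$ for all $x,x'$ and all measurable $S$. For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, we write $D_f$ for the $f$-divergence. Examples are total variation (TV) and the Kullback–Leibler divergence.

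### 2.2 Shared Randomness

In an *$N$-message scheme*, the server and $n$ users share a random variable $U$ that is independent of the data. User $i$ sends $K_i\in[N]$ with law $\pi_i(\cdot\,|\,x_i,H_{i-1})$, where $H_{i}=(U,K_1,\dots,K_{i})$. The server outputs $(z_1,\dots,z_n)$ as a function of $H_n$. Any coins of the server are included in $U$. The scheme is *$\varepsilon'$-private* if
$$\pi_i(j|x,h)\le\kappa'\pi_i(j|x',h)\qquad\text{for all } i,j,x,x',h.$$
Let $\hat q(\cdot|x_1,\dots,x_n)$ be the law of the output. The *minimax simulation error* is
$$\mathcal E_f(n,N,\varepsilon,\varepsilon')=\sup_{q}\ \inf_{\text{scheme}}\ \sup_{x_1,\dots,x_n}D_f\Big(\hat q(\cdot|x_1,\dots,x_n)\,\Big\|\,\prod_iq(\cdot|x_i)\Big).$$
Here $q$ ranges over all $\varepsilon$-LDP mechanisms, and the infimum is over $\varepsilon'$-private $N$-message schemes.

In Sections 4 and 5 we also allow *variable-length* schemes for a single user. These have countably many messages and a prefix-free code that may depend on $U$. Their cost is the largest expected length over inputs.

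### 2.3 PrivUnit

Given $x\in\mathbb S^{d-1}$, PrivUnit (Bhowmick et al., 2018) draws $z\in\mathbb S^{d-1}$ with density proportional to $1+(\kappa-1)\mathbb 1\{\langle x,z\rangle\ge\gamma\}$. Then $\mathbb Ez=mx$ for a scalar $m$, and $z/m$ is unbiased. Let $m_*$ be the largest value of $m$ over $\gamma$. The resulting mean squared error is
$$r_{\rm pu}=m_*^{-2}-1 .$$
Asi et al. (2022) proved that optimized PrivUnit has the least error among unbiased $\varepsilon$-LDP randomizers.

### 2.4 Subset Selection

Given $x\in[d]$, Subset Selection (Ye and Barg, 2018) draws an $s$-element set $S\subseteq[d]$ with probability $q^{\rm ss}(S|x)$ proportional to $1+(\kappa-1)\mathbb 1\{x\in S\}$. The usual choice is $s=\lceil d/(1+\kappa)\rceil$.

## 3 Main Results

We first describe Quota Coding and compute its output law. We then show that it is exactly minimax optimal.

### 3.1 Quota Coding

For $\theta\in[0,1]$ put
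$$L=1+(\kappa-1)\theta,\qquad p=p(\theta)=\kappa\theta/L. \tag{1}$$
Every LDP mechanism becomes cap-based once membership in the cap is allowed to be random. The following lemma says this precisely. It is a form of the staircase decomposition of Kairouz et al. (2016), and $\nu$ is the privacy blanket of Balle et al. (2019).

**Lemma 3.1.** *For every $\varepsilon$-LDP mechanism $q$ there are a probability measure $\nu$, a number $\theta\in[0,1]$ and measurable functions $h_x:\mathcal Z\to[0,1]$ such that, for all $x$,*
$$q(dz|x)=\frac{1+(\kappa-1)h_x(z)}{L}\,\nu(dz),\qquad\int h_x\,d\nu=\theta .$$

If $\theta\in\{0,1\}$, then $q(\cdot|x)=\nu$ and nothing needs to be sent. So assume $0<\theta<1$. With $B\sim\mathrm{Bin}(N,\theta)$, define
$$G=G(\theta)=\max_{k\in\{0,\dots,N\}}\frac{N\theta+(\kappa'-1)\,\mathbb E\min(B,k)}{N+(\kappa'-1)k}. \tag{2}$$
Taking $k=0$ shows that $G\ge\theta$. We call a maximizing $k$ the *quota*.

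> **Algorithm 1: Quota Coding.** Let $k$ be the quota and $a=1/(N+(\kappa'-1)k)$.
>
> 1. Draw candidates $z_1,\dots,z_N$ independently from $\nu$, using shared randomness.
> 2. Using private coins, mark each index $j$ independently with probability $h_x(z_j)$.
> 3. Looking only at the marks, choose a set $T$ of $k$ indices containing as many marked indices as possible.
> 4. Draw $K$, giving probability $\kappa'a$ to each index in $T$ and $a$ to every other index.
> 5. If $G>p$, replace $K$ by a uniform index with probability $(G-p)/(G-\theta)$.
> 6. Send $K$. The server outputs $z_K$.

For a cap-based mechanism with $\varepsilon'=\varepsilon$ and $N\theta$ an integer, taking $k=N\theta$ and breaking ties uniformly recovers MMRC. The private marks extend the method to all mechanisms. Optimizing $k$ makes it exactly optimal.

**Theorem 3.1 (Privacy and output law).** *Quota Coding is $\varepsilon'$-private for every $N$. Its output has law*
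$$(1-\beta)\,q(\cdot|x)+\beta\nu,\qquad\beta=\frac{(p-G)_+}{p-\theta}.$$
*If $\varepsilon'=\varepsilon$, then $\beta\le\sqrt{e^\varepsilon/N}$.*

Neither $\beta$ nor $\nu$ depends on $x$, so the bias can be removed whenever $\beta<1$. If $\hat\phi(z)$ is unbiased for $\phi(x)$ under $q$, then $(\hat\phi(z_K)-\beta\int\hat\phi\,d\nu)/(1-\beta)$ is unbiased under Quota Coding. Since $\nu\le Lq(\cdot|x)$, the mean squared error grows by a factor of at most $(1-\beta+\beta L)/(1-\beta)^2$.

### 3.2 The Exact Privacy-Accuracy-Communication Tradeoff

**Theorem 3.2 (Minimax simulation error).** *For all $n,N\ge1$, all $\varepsilon,\varepsilon'>0$ and every $f$-divergence,*
$$\boxed{\ \mathcal E_f(n,N,\varepsilon,\varepsilon')=\sup_{0<\theta<1}D_f\Big(\mathrm{Bin}\big(n,\min\{G(\theta),p(\theta)\}\big)\,\Big\|\,\mathrm{Bin}\big(n,p(\theta)\big)\Big).\ }$$
*The upper bound is achieved by running Quota Coding independently for each user. The lower bound holds already for mechanisms on finite alphabets.*

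The converse uses a mechanism whose input is a set $A$ of density $\theta$, and whose output lies in $A$ with probability $p$. The key step is to show that, for a random $A$ in a large alphabet, no private $N$-message scheme lands in $A$ with probability above $G+o(1)$. This probability is bounded by a concave symmetric function of the message weights, so equal weights are best. The proof is in Appendix B.

We now evaluate the formula in the setting of MMRC, where the privacy level may not increase.

**Corollary 3.1 (No loss in privacy).** *Let $\Delta(n,N)=\mathcal E_{\rm TV}(n,N,\varepsilon,\varepsilon)$.*

*(a) For all $N$ and $\varepsilon$,*
$$\Delta(1,N)\le\frac{\sinh(\varepsilon/2)}{2\sqrt N}\qquad\text{and}\qquad\left|\Delta(1,N)-\frac{\sinh(\varepsilon/2)}{\sqrt{2\pi N}}\right|\le\frac{e^\varepsilon-1}{N}.$$

*(b) For all $n$, $N$ and $\varepsilon$, we have $\Delta(n,N)\le\sinh(\varepsilon/2)\sqrt{n/(2N)}$. If $\varepsilon$ is fixed and $n,N\to\infty$ with $n/N\to\tau\in(0,\infty)$, then*
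$$\Delta(n,N)\to2\Phi\Big(\sinh(\varepsilon/2)\sqrt{\tau/(2\pi)}\Big)-1 .$$

For example, at $\varepsilon=6$, part (a) guarantees TV error $0.01$ with 18 bits. The proof of Theorem 3.5 of Shah et al. needs 52 bits to guarantee that distance between MMRC and MRC.

Since $\Delta$ is nonincreasing in $N$, part (b) shows that $\log n+O(1)$ bits per user are necessary and sufficient for fixed $\varepsilon$ and a fixed error in $(0,1)$. So the $O(\log\log n)$ length of Bun et al. (2019) is impossible without a loss in privacy.

**Remark 3.1.** Theorem 3.2 also identifies the zero-error case: every $\varepsilon$-LDP mechanism can be simulated exactly if and only if $G\ge p$ on $(0,1)$. For $\varepsilon'>\varepsilon$, this holds when $N\ge\kappa(\kappa'-1)^2/(\kappa'-\kappa)^2$. At the level $2\varepsilon$ of MRC, which is below that of Liu et al. (2024), this condition reads $N\ge e^\varepsilon+2+e^{-\varepsilon}$.

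## 4 Mean Estimation

Theorem 3.2 concerns the worst mechanism and its whole output law. For a particular estimation task, the error can decay faster. Here the inputs lie on $\mathbb S^{d-1}$ and the server averages independent unbiased estimates. The error for $n$ users is then $1/n$ times the error for one, so we consider a single user.

### 4.1 Approaching the Error of PrivUnit

We use the $k$-closest encoding of Isik et al. (2023) with independent uniform candidates. That is, $T$ consists of the $k$ candidates closest to $x$, and $K$ is drawn as in step 4 of Algorithm 1 with $\kappa'=\kappa$. The server rescales $z_K$.

**Theorem 4.1.** *Let $d\ge3$ and $\lambda>0$, and suppose that*
$$N\ge6\pi\cosh^2(\varepsilon/2)\,\frac{1+\lambda}{\lambda}.$$
*For a suitable $k$, this scheme is $\varepsilon$-private and unbiased, and its mean squared error is at most $(1+\lambda)^2r_{\rm pu}$ for every input.*

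Theorem 4.1 of Shah et al. has the same factor $(1+\lambda)^2$, plus additive terms, and requires $N$ of order $e^{2\varepsilon}\lambda^{-2}\ln(1/\lambda)$. We gain because the first-order fluctuation of the empirical cap has mean zero.

### 4.2 A Matching Lower Bound

**Theorem 4.2.** *Let $r(b,d)$ be the infimum of the worst-case mean squared error over unbiased $\varepsilon$-private schemes on $\mathbb S^{d-1}$ that have at most $2^b$ messages or expected length at most $b$. There is $c_\varepsilon>0$ such that, for every $b$,*
$$\liminf_{d\to\infty}\frac{r(b,d)}{r_{\rm pu}}\ge1+c_\varepsilon2^{-b}.$$

So a dimension-free guarantee of error $(1+\lambda)r_{\rm pu}$ costs $\log(1/\lambda)+O_\varepsilon(1)$ bits as $\lambda\to0$, with fixed or variable length. Both theorems are proved in Appendix C.

## 5 Frequency Estimation

Subset Selection can be compressed without any loss.

**Theorem 5.1.** *Let $1\le s\le d/2$. There is an $\varepsilon$-private variable-length scheme whose output has law exactly $q^{\rm ss}(\cdot|x)$ and whose expected length, for every $x$, is at most*
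$$\log(d/s)+8s/d+1 .$$
*Every $\varepsilon$-private scheme with this output law has expected length at least $\log(d/s)$ for some input.*

For $\varepsilon\ge1$, $d\ge2$ and $s=\lceil d/(1+e^\varepsilon)\rceil$, the length is at most $\log(1+e^\varepsilon)+5$. The original estimator applies unchanged and keeps its error. With variable-length coding, this removes the excess factor in Theorem 5.1 of Shah et al. It also removes the $\log d$ cost of Nam et al. (2023). Their messages are equally likely under a uniform input, so entropy coding cannot shorten them. We instead cover $[d]$ evenly by subsets with geometrically decreasing weights (Appendix D).

## 6 Conclusion and Future Work

We have found the exact worst-case tradeoff between message length, privacy and simulation error for pure LDP mechanisms. At a fixed $\varepsilon$ that may not increase, a loss of $\delta$ costs about $2\log(1/\delta)$ bits for general simulation and $\log(1/\delta)$ bits for mean estimation. Subset Selection needs only a bounded expected length. Three questions remain.

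**Variable-length codes.** Theorem 3.2 fixes the number of messages. We do not have an exact formula under a constraint on expected length.

**The constant for mean estimation.** Theorems 4.1 and 4.2 match in $N$, but their dependence on $\varepsilon$ does not.

**Computation.** Quota Coding needs samples from $\nu$ and evaluations of $h_x$, and it examines $N$ candidates. Structured mechanisms may admit faster encoders.

## References

- H. Asi, V. Feldman and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.
- B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
- J. Bang and S. Lee. What the collector learns from compressed randomized response. arXiv:2612.26805, 2026.
- R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.
- A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor and R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.
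- M. Bun, J. Nelson and U. Stemmer. Heavy hitters and the structure of local privacy. *ACM Transactions on Algorithms*, 2019.
- V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. *ICML*, 2021.
- L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 2010.
- B. Isik, W.-N. Chen, A. Özgür, T. Weissman and A. No. Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation. *NeurIPS*, 2023.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- P. Kairouz, S. Oh and P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 2016.
- Y. Liu, W.-N. Chen, A. Özgür and C. T. Li. Universal exact compression of differentially private mechanisms. *NeurIPS*, 2024.
- R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 1959.
- S.-H. Nam, H.-Y. Park and S.-H. Lee. Achieving the exactly optimal privacy-utility trade-off with low communication cost via shared randomness. arXiv:2307.03962, 2023.
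- H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.
- A. Shah, W.-N. Chen, J. Ballé, P. Kairouz and L. Theis. Optimal compression of locally differentially private mechanisms. *AISTATS*, 2022. arXiv:2111.00092.
- M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Transactions on Information Theory*, 2018.

# Appendix

**Organization.** Appendix A analyzes Quota Coding. Appendix B proves the minimax formula and its corollary. Appendices C and D treat mean estimation and frequency estimation.

## A Quota Coding

### A.1 Proof of Lemma 3.1

Fix $x_0$, and let $q_0=q(\cdot|x_0)$ and $r_x=dq(\cdot|x)/dq_0$. For each pair $x,x'$, privacy gives $r_x\le\kappa r_{x'}$ almost everywhere. Let $m$ be the essential infimum of the family $(r_x)$. It is the infimum of a countable subfamily. Hence $m\ge1/\kappa$, and $m\le r_x\le\kappa m$ almost everywhere for each $x$.

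Put $L=1/\int m\,dq_0$, $\nu=Lm\,q_0$ and $h_x=(r_x/m-1)/(\kappa-1)$. After a change on a null set, $h_x$ takes values in $[0,1]$. The formula for $q$ holds by construction. Integrating it gives $\int h_x\,d\nu=(L-1)/(\kappa-1)$, which does not depend on $x$. ∎

### A.2 Supporting Lemmas

For $0<g<1$ define
$$\Lambda(g)=\min_{k}\ \mathbb E\big[(1-g)(B-k)_++g(k-B)_+\big].$$
The expectation is convex and piecewise linear in $k$, with breakpoints in $\{0,\dots,N\}$. So the minimum is the same over this set as over $\mathbb R$.

**Lemma A.1.** *We have $G\ge g$ if and only if*
$$N\big[\kappa'\theta(1-g)-g(1-\theta)\big]\ge(\kappa'-1)\Lambda(g), \tag{3}$$
*with equality at $g=G$. In particular, if $\varepsilon'=\varepsilon$, then*
$$p-G=\frac{(\kappa-1)\Lambda(G)}{LN}\ge0. \tag{4}$$

*Proof.* By (2), $G\ge g$ exactly when
$$N(\theta-g)+(\kappa'-1)\max_k\mathbb E[\min(B,k)-gk]\ge0,$$
with equality at $g=G$. To obtain (3), substitute
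$$\min(B,k)-gk=(1-g)B-(1-g)(B-k)_+-g(k-B)_+ .$$
For (4), use $\kappa\theta(1-g)-g(1-\theta)=L(p-g)$. ∎

**Lemma A.2.** *Let $\sigma^2=N\theta(1-\theta)$. Then*
$$\Lambda(g)\le\sigma\sqrt{g(1-g)}, \tag{5}$$
$$2\min(g,1-g)\Big(\frac{\sigma}{\sqrt{2\pi}}-\frac12\Big)\le\Lambda(g)\le\frac{\sigma}{\sqrt{2\pi}}+\frac12. \tag{6}$$

*Proof.* With $y=N\theta-k$, the expectation in $\Lambda(g)$ equals
$$\tfrac12\mathbb E|B-k|+(\tfrac12-g)y\le\tfrac12\sqrt{\sigma^2+y^2}+(\tfrac12-g)y.$$
Minimizing over $y$ gives (5). This is the bound of Scarf (1958).

For (6) we use the mean central limit theorem (Goldstein, 2010). It states that for independent centered $X_i$ with total variance $\sigma^2$, the Wasserstein-1 distance between $\sum X_i$ and $\mathcal N(0,\sigma^2)$ is at most $\sigma^{-2}\sum\mathbb E|X_i|^3$. For $B-N\theta$ this bound is $\theta^2+(1-\theta)^2\le1$. Hence $\mathbb E|B-N\theta|\le\sigma\sqrt{2/\pi}+1$, and $\mathbb E|B-k|\ge\sigma\sqrt{2/\pi}-1$ for every $k$. Taking $k=N\theta$ gives the upper bound. The lower bound follows because the expectation in $\Lambda(g)$ is at least $\min(g,1-g)\,\mathbb E|B-k|$. ∎

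### A.3 Proof of Theorem 3.1 and Remark 3.1

For every input, candidate list and outcome of the marks, step 4 gives each index a probability in $[a,\kappa'a]$. The uniform probability $1/N$ lies in this interval too. Averaging over the private coins preserves these bounds, so the scheme is $\varepsilon'$-private.

Let $\nu_x^1=h_x\nu/\theta$ and $\nu_x^0=(1-h_x)\nu/(1-\theta)$. Then
$$q(\cdot|x)=p\nu_x^1+(1-p)\nu_x^0,\qquad\nu=\theta\nu_x^1+(1-\theta)\nu_x^0. \tag{7}$$
The marks are independent Bernoulli($\theta$) variables. Given all the marks, a marked candidate has law $\nu_x^1$, an unmarked one has law $\nu^0_x$, and $K$ is independent of the candidates.

If $B$ indices are marked, step 4 selects a marked index with probability $a\,(B+(\kappa'-1)\min(B,k))$. The mean of this is $G$. A uniform index is marked with probability $\theta$, so after step 5 the probability is $g=\min(G,p)$. The output therefore has law
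$$g\nu_x^1+(1-g)\nu_x^0. \tag{8}$$
By (7), this equals $(1-\beta)q(\cdot|x)+\beta\nu$.

Suppose $\varepsilon'=\varepsilon$. We have $p-\theta=(\kappa-1)\theta(1-\theta)/L$ and $\theta\le G\le p\le\kappa\theta$. So (4) and (5) give
$$\beta=\frac{\Lambda(G)}{\sigma^2}\le\sqrt{\frac{G(1-G)}{N\theta(1-\theta)}}\le\sqrt{\frac\kappa N}.$$

For Remark 3.1, take $g=p$ in (3). The left side is $N(\kappa'-\kappa)\theta(1-\theta)/L$. Since $p(1-p)=\kappa\theta(1-\theta)/L^2$, (5) bounds the right side by $(\kappa'-1)\sqrt{\kappa N}\,\theta(1-\theta)/L$. So $G\ge p$ under the stated condition on $N$. ∎

## B The Minimax Formula

### B.1 Upper Bound in Theorem 3.2

Fix $q$ and the inputs. Consider the kernel that maps bits $(b_1,\dots,b_n)$ to $\prod_i\nu_{x_i}^{b_i}$. By (7), the target law is the image of $\mathrm{Bernoulli}(p)^{\otimes n}$ under this kernel. By (8), the output law is the image of $\mathrm{Bernoulli}(g)^{\otimes n}$, where $g=\min(G,p)$. The sum of the bits is sufficient for this pair of laws. Data processing therefore bounds the error by $D_f(\mathrm{Bin}(n,g)\|\mathrm{Bin}(n,p))$. ∎

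### B.2 Lower Bound in Theorem 3.2

Fix a rational $\theta\in(0,1)$ and an integer $M\ge N$ such that $\theta M$ is an integer. Let the inputs be the sets $A\subset[M]$ of size $\theta M$, and put
$$q(z|A)=\frac{1+(\kappa-1)\mathbb 1\{z\in A\}}{ML},\qquad z\in[M].$$
This mechanism is $\varepsilon$-LDP, and $q(A|A)=p$.

For uniform $A$, let $B_M=|A\cap[N]|$. Define $G_M$ by (2) with $B_M$ in place of $B$. The hypergeometric law of $B_M$ tends to $\mathrm{Bin}(N,\theta)$, so $G_M\to G$ as $M\to\infty$.

**Lemma B.1.** *Let $A$ be uniform, let $K\sim\pi(\cdot|A)$ for an $\varepsilon'$-LDP channel $\pi$ into $[N]$, and fix $z_1,\dots,z_N\in[M]$. Then $\mathbb P(z_K\in A)\le G_M$.*

*Proof.* Merge messages that have the same $z_j$. This preserves privacy and the event $z_K\in A$. Then add messages that are never sent, so that there are again $N$ messages and the $z_j$ are distinct. The variables $\xi_j=\mathbb 1\{z_j\in A\}$ are now exchangeable, and their sum has the law of $B_M$.

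Let $a_j=\min_A\pi(j|A)$, so that $a_j\le\pi(j|A)\le\kappa'a_j$. We bound the probability of the messages with $\xi_j=1$ from above, and that of the others from below. This gives
$$\mathbb P(z_K\in A)\le\Psi(a_1,\dots,a_N):=\mathbb E\min\Big\{\kappa'\sum_ja_j\xi_j,\ 1-\sum_ja_j(1-\xi_j)\Big\}.$$
The function $\Psi$ is concave, and it is symmetric by exchangeability. Averaging over permutations gives $\Psi(a_1,\dots,a_N)\le\Psi(\bar a,\dots,\bar a)$, where $\bar a=\frac1N\sum_j a_j$.

Since $N\bar a\le1\le\kappa'N\bar a$, we can write $\bar a=1/(N+(\kappa'-1)y)$ for a real $y\in[0,N]$. Then $1-\bar a(N-B_M)=\bar a(B_M+(\kappa'-1)y)$, and so
$$\Psi(\bar a,\dots,\bar a)=\frac{N\theta+(\kappa'-1)\mathbb E\min(B_M,y)}{N+(\kappa'-1)y}.$$
Between consecutive integers this is a ratio of affine functions of $y$, hence monotone. Its maximum over $[0,N]$ is therefore attained at an integer, and equals $G_M$. ∎

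Now take any $\varepsilon'$-private $N$-message scheme for $n$ users. Run it on independent uniform inputs $A_1,\dots,A_n$. Let $(z_1,\dots,z_n)$ be its output and $W=\sum_i\mathbb 1\{z_i\in A_i\}$.

**Lemma B.2.** *$W$ is stochastically dominated by $\mathrm{Bin}(n,G_M)$.*

*Proof.* Given $U$, the likelihood of the messages is $\prod_i\pi_i(K_i|A_i,H_{i-1})$. Hence the inputs are independent given $H_n$, and $A_i$ has the same law given $H_n$ as given $H_i$.

Let $z_i^*$ be the smallest maximizer of $z\mapsto\mathbb P(z\in A_i\,|\,H_i)$, and let $W^*=\sum_i\mathbb 1\{z_i^*\in A_i\}$. Given $H_n$, both $W$ and $W^*$ are sums of independent Bernoulli variables, and each parameter for $W^*$ is at least the corresponding one for $W$. So $W^*$ dominates $W$.

Next condition on $(H_{i-1},A_1,\dots,A_{i-1})$. This determines the first $i-1$ terms of $W^*$. The input $A_i$ is still uniform, and $z_i^*$ is now a function of $K_i$. By Lemma B.1, the $i$-th term equals 1 with conditional probability at most $G_M$. Coupling the terms one at a time with independent Bernoulli($G_M$) variables proves the claim. ∎

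Suppose $G_M<p$. Let $\mu$ be the law of $W$, and let $P=\mathrm{Bin}(n,p)$ and $P'=\mathrm{Bin}(n,G_M)$. Under the target law, $W\sim P$ for every choice of inputs. By data processing and convexity, the worst-case error of the scheme is at least $D_f(\mu\|P)$.

The ratio $\rho(w)=P'(w)/P(w)$ is positive and decreasing in $w$. With $f'$ the right derivative, the tangent inequality for $f$ at $\rho(w)$ gives
$$D_f(\mu\|P)\ge D_f(P'\|P)+\sum_{w=0}^nf'(\rho(w))\big(\mu(w)-P'(w)\big).$$
Since $f'(\rho(w))$ is nonincreasing in $w$, Lemma B.2 shows that the sum is nonnegative. Thus
$$\mathcal E_f\ge D_f\big(\mathrm{Bin}(n,\min(G_M,p))\,\big\|\,\mathrm{Bin}(n,p)\big).$$
This also holds, trivially, when $G_M\ge p$. Let $M\to\infty$. The limit is continuous in $\theta\in(0,1)$, so the bound extends from rational $\theta$ to all $\theta$. This proves Theorem 3.2. ∎

### B.3 Proof of Corollary 3.1

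Write $S=\sinh(\varepsilon/2)=(\kappa-1)/(2\sqrt\kappa)$. Using $p(1-p)=\kappa\theta(1-\theta)/L^2$, we rewrite (4) as
$$p-G=\frac{(\kappa-1)\Lambda(G)}{LN}=2S\sqrt{\frac{p(1-p)}N}\cdot\frac{\Lambda(G)}\sigma. \tag{9}$$

*(a)* By Theorem 3.2, $\Delta(1,N)=\sup_\theta(p-G)$. Combining (9) with (5) gives $p-G\le S/(2\sqrt N)$. Combining (9) with (6) and $L\ge1$ gives
$$p-G\le \frac S{\sqrt{2\pi N}}+\frac{\kappa-1}{2N}.$$
For the lower bound take $\theta_0=1/(\kappa+1)$, where $p=1/2$, and put $\delta=1/2-G$. By (6), and then $\delta\le S/(2\sqrt N)$,
$$\delta\ge(1-2\delta)\Big(\frac S{\sqrt{2\pi N}}-\frac{\kappa-1}{2N}\Big)\ge\frac S{\sqrt{2\pi N}}-\frac{\kappa-1}{2N}-\frac{S^2}{\sqrt{2\pi}\,N}.$$
Since $S^2\le(\kappa-1)/4$, part (a) follows.

*(b)* Let $v(\theta)$ be the TV distance between $\mathrm{Bin}(n,G)$ and $\mathrm{Bin}(n,p)$, and let $w=(p-G)/\sqrt{p(1-p)}$. The $\chi^2$-divergence of Bernoulli($G$) from Bernoulli($p$) is $w^2$, and it bounds the Kullback–Leibler divergence in nats. Pinsker's inequality, (9) and (5) give
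$$v(\theta)\le w\sqrt{n/2}\le S\sqrt{2nG(1-G)/N}. \tag{10}$$
This proves the first claim.

For the limit, fix a small $\eta>0$. If $\theta\notin[\eta,1-\eta]$, then $G(1-G)\le\kappa\eta$, because $\theta\le G\le\kappa\theta$. So (10) gives $v(\theta)\le S\sqrt{2\kappa\eta\tau}+o(1)$.

On $[\eta,1-\eta]$, note that binomial laws have a monotone likelihood ratio. So $v(\theta)$ is the largest gap between the two distribution functions. Since $p-G=O(n^{-1/2})$, the Berry–Esseen theorem gives
$$v(\theta)=2\Phi(\sqrt n\,w/2)-1+o(1)$$
uniformly on this interval. By (9) and (6), $\sqrt n\,w/2\le S\sqrt{\tau/(2\pi)}+o(1)$ uniformly, with asymptotic equality at $\theta_0$. Letting $\eta\to0$ completes the proof. ∎

## C Mean Estimation

For uniform $z\in\mathbb S^{d-1}$, the variable $X=\langle x,z\rangle$ has density $\omega(t)\propto(1-t^2)^{(d-3)/2}$. Define $\gamma(u)$ by $\mathbb P(X>\gamma(u))=u$, and let $\psi(u)=\int_0^u\gamma(v)\,dv$. PrivUnit with a cap of measure $u$ has
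$$m(u)=\frac{(\kappa-1)\psi(u)}{1+(\kappa-1)u}.$$
Let $\theta$ maximize $m$. The condition $m'(\theta)=0$ gives
$$\gamma(\theta)=m_*,\qquad m_*=(\kappa-1)\,\mathbb E(X-m_*)_+. \tag{11}$$
In particular $0<\theta<1/2$.

### C.1 Proof of Theorem 4.1

Privacy follows as in Appendix A.3. Take $k=\lceil N\theta\rceil$, which lies in $[1,N-1]$. By rotational symmetry, $\mathbb Ez_K=m_Nx$ for a scalar $m_N$. We show below that $m_N>0$. Then $z_K/m_N$ is unbiased, with error $m_N^{-2}-1$.

**A formula for the loss.** Write $\langle x,z_j\rangle=\gamma(V_j)$ with independent uniform $V_j$. Index 1 belongs to $T$ exactly when $V_1$ is below the $k$-th smallest of $V_2,\dots,V_N$. That order statistic is $V\sim\mathrm{Beta}(k,N-k)$. Hence $\mathbb E\sum_{j\in T}\langle x,z_j\rangle=N\,\mathbb E\psi(V)$. Since $\mathbb EX=0$,
$$m_N=\frac{(\kappa-1)\mathbb E\psi(V)}{1+(\kappa-1)k/N}.$$
Put $D(v)=\psi(\theta)+m_*(v-\theta)-\psi(v)$. Using $\mathbb EV=k/N$ and $m(\theta)=m_*$, we get
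$$m_*-m_N=\frac{(\kappa-1)\,\mathbb ED(V)}{1+(\kappa-1)k/N}. \tag{12}$$

**Bounding $D$.** By (11), $D$ is the gap between $\psi$ and its tangent at $\theta$. We have $\psi''=-1/I$, where $I(u)=\omega(\gamma(u))$. The derivative $I'=(d-3)\gamma/(1-\gamma^2)$ is nonincreasing in $u$, so $I$ is concave. As $I\ge0$, it follows that $I(u)\ge I(\theta)u/\theta$ for $u\le\theta$. Hence for $v\le\theta$,
$$D(v)=\int_v^\theta\frac{u-v}{I(u)}\,du\le\frac\theta{I(\theta)}\int_v^\theta\Big(1-\frac vu\Big)du\le\frac{(v-\theta)^2}{I(\theta)}.$$
The same bound holds for $v\ge\theta$, using $I(u)\ge I(\theta)(1-u)/(1-\theta)$.

Also $\mathbb E(V-\theta)^2\le\mathrm{Var}\,V+N^{-2}\le2k/N^2$, and $\frac{k/N}{1+(\kappa-1)k/N}\le\frac1\kappa$. So (12) yields
$$m_*-m_N\le\frac{2(\kappa-1)}{\kappa N\,\omega(m_*)}. \tag{13}$$

**Removing the dimension.** Direct integration gives $\psi(\theta)=(1-m_*^2)\,\omega(m_*)/(d-1)$, while $m(\theta)=m_*$ gives $\psi(\theta)\ge m_*/(\kappa-1)$. Moreover,
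$$m_*\ge m(1/2)=\frac{\kappa-1}{\kappa+1}\,\mathbb E|X|\ge\frac{\kappa-1}{\kappa+1}\sqrt{\frac2{\pi d}}.$$
The last step uses $\mathbb E|X|\cdot\mathbb E\|Y\|=\sqrt{2/\pi}$ and $\mathbb E\|Y\|\le\sqrt d$, for $Y\sim\mathcal N(0,I_d)$. Inserting these bounds in (13), and using $d/(d-1)\le3/2$, we get
$$1-\frac{m_N}{m_*}\le\frac{2(\kappa-1)^2(1-m_*^2)}{\kappa N(d-1)m_*^2}\le(1-m_*^2)\,\eta,\qquad\eta=\frac{6\pi\cosh^2(\varepsilon/2)}N\le\frac\lambda{1+\lambda}.$$
In particular $m_N>0$. By convexity of $y\mapsto(1-y)^{-2}$,
$$(m_*/m_N)^2\le m_*^2+(1-m_*^2)(1-\eta)^{-2}.$$
Therefore $m_N^{-2}-1\le(1-\eta)^{-2}r_{\rm pu}\le(1+\lambda)^2r_{\rm pu}$. ∎

### C.2 Proof of Theorem 4.2

Let $Y\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,1)$. Let $t>0$ be the unique solution of $t=(\kappa-1)\mathbb E(\zeta-t)_+$. Let $c_0,c_1,\dots$ be the coefficients of $\mathbb 1\{\zeta>t\}$ in the orthonormal Hermite basis. Then $\sum_l c_l^2\le1$ and $c_2=te^{-t^2/2}/(2\sqrt\pi)>0$.

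We first show that a positive combination of half-spaces at level $t$ is far from every constant.

**Lemma C.1.** *Let $v_j$ be unit vectors, let $a_j\ge0$ with $0<\sum_j a_j<\infty$, and let $C\in\mathbb R$. Then $F=\sum_ja_j\mathbb 1\{\langle Y,v_j\rangle>t\}-C$ satisfies*
$$\mathbb E|F|\ge\frac{c_2^2}9\Big(\sum_ja_j^2\Big)^{1/2}.$$

*Proof.* For $l\ge1$, the Hermite component of $F$ of degree $l$ has squared norm $c_l^2\sum_{i,j}a_ia_j\langle v_i,v_j\rangle^l$. Let
$$Q=\sum_{i,j}a_ia_j\langle v_i,v_j\rangle^2\ge\sum_ja_j^2,$$
and let $P$ be the part of $F$ of degree at most 2. Then $\|P\|_2^2\ge c_2^2Q$. The components of degree at least 3 have total squared norm at most $(1-c_2^2)Q$. Hence $\|F\|_2\le\|P\|_2/c_2$.

Gaussian hypercontractivity gives $\|P\|_4\le3\|P\|_2$ for polynomials of degree at most 2 (Janson, 1997, Chapter 5). By Hölder's inequality,
$$\|P\|_2^2=\mathbb E[FP]\le\|F\|_{4/3}\|P\|_4\le3\|F\|_1^{1/2}\|F\|_2^{1/2}\|P\|_2 .$$
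So $\|F\|_1\ge\|P\|_2^2/(9\|F\|_2)\ge c_2\|P\|_2/9\ge c_2^2\sqrt Q/9$. ∎

Run the scheme on $x=Y/\|Y\|$, and first fix $U=u$. Write the probability of message $j$ as
$$\pi_j(x)=a_j\big(1+(\kappa-1)h_j(x)\big),\qquad a_j=\inf_x\pi_j(x),\quad0\le h_j\le1 .$$
Messages with $a_j=0$ are never sent, and we discard them. Let $P_j=\mathbb E\pi_j\le\kappa a_j$. Write $\mathbb E[Y|K=j,U=u]=\mu_jv_j$ with $\mu_j\ge0$ and $\|v_j\|=1$. Put $Y_j=\langle Y,v_j\rangle$ and $e_j=\mathbb 1\{Y_j>t\}-h_j$. By the definition of $t$,
$$P_j(t-\mu_j)=\mathbb E[\pi_j(t-Y_j)]=(\kappa-1)a_j\,\mathbb E\big[|e_j|\,|Y_j-t|\big].$$
In particular $\mu_j\le t$. Let $\delta_j=\mathbb E|e_j|$. Since $|e_j|\le1$ and $\mathbb P(|Y_j-t|\le y)\le y$,
$$\mathbb E\big[|e_j|\,|Y_j-t|\big]\ge\int_0^\infty(\delta_j-y)_+\,dy=\delta_j^2/2 .$$

The identity $\sum_j\pi_j=1$ shows that $\sum_ja_jh_j$ is constant. So Lemma C.1 applies to $F=\sum_ja_je_j$. Using $\sum_j a_j\le1$ and Cauchy–Schwarz,
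$$t-\sum_jP_j\mu_j\ge\frac{\kappa-1}2\Big(\sum_ja_j\delta_j\Big)^2\ge\frac{\kappa-1}2(\mathbb E|F|)^2\ge c\sum_jP_j^2,\qquad c=\frac{(\kappa-1)c_2^4}{162\,\kappa^2}<t .$$

Either length constraint bounds the conditional entropy of $K$ given $U$ by $b$. Two applications of Jensen's inequality then give $\mathbb E_U\sum_jP_j^2\ge2^{-b}$. Since $\mu_j^2\le t\mu_j$, we obtain
$$\mathbb E\big\|\mathbb E[Y|U,K]\big\|^2\le t(t-c2^{-b}).$$

Let $\hat x$ be the server's estimate, with worst-case error $r<\infty$. Unbiasedness gives $\mathbb E\langle\hat x,Y\rangle=\mathbb E\|Y\|$ and $\mathbb E\|\hat x\|^2\le1+r$. As $\hat x$ is a function of $(U,K)$, Cauchy–Schwarz gives
$$1+r\ge\frac{(\mathbb E\|Y\|)^2}{t(t-c2^{-b})}.$$

Finally let $d\to\infty$. Then $(\mathbb E\|Y\|)^2\sim d$. Also $\sqrt d\,X$ has unit variance and tends to $\zeta$ in law, so $\mathbb E(\sqrt dX-y)_+\to\mathbb E(\zeta-y)_+$ for every $y$. By (11) and monotonicity, $\sqrt d\,m_*\to t$, so $r_{\rm pu}\sim d/t^2$. The limit inferior in the theorem is thus at least $t/(t-c2^{-b})\ge1+(c/t)2^{-b}$. ∎

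## D Frequency Estimation

### D.1 An Even Cover of Low Entropy

**Lemma D.1.** *For $1\le s\le d/2$ there are $s$-element sets $S_j\subseteq[d]$ and a probability vector $(P_j)$ such that $\sum_{j:x\in S_j}P_j=s/d$ for every $x$, and the entropy of $(P_j)$ is at most $\log(d/s)+8s/d$.*

*Proof.* For $s=1$ take the singletons. For $s\ge2$ we construct sets with integer weights $w_j$ that cover every point with total weight $s$. Then $\sum_j w_j=d$, and we put $P_j=w_j/d$.

Remove disjoint $s$-element blocks, each with weight $s$, until $d'$ points remain, where $2s\le d'<3s$. Let $\vartheta=s/d'\in(1/3,1/2]$. Call a pair $(y,W)\in\mathbb Z^{d'}\times\mathbb Z$ *balanced* if
$$W\ge3,\qquad\sum_iy_i=sW,\qquad|y_i-\vartheta W|<2\ \text{ for all }i .$$
Since $\vartheta W\ge1$ and $(1-\vartheta)W\ge1$, a balanced pair has $0\le y_i\le W$. It follows that $y$ is a sum of $W$ indicator vectors of $s$-element sets. To see this, list each point $i$ consecutively $y_i$ times, and deal the list cyclically into $W$ sets (McNaughton, 1959).

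**Halving.** Let $(y,W)$ be balanced with $W\ge9$. Choose $r\in\{3,4\}$ with the parity of $W$, and let $W'=(W-r)/2\ge3$. The numbers $(y_i-\vartheta r)/2$ sum to the integer $sW'$. Round them to integers $y_i'$ with the same sum, changing each by less than 1. Then
$$|y_i'-\vartheta W'|<\tfrac12|y_i-\vartheta W|+1<2,\qquad|y_i-2y_i'-\vartheta r|<2 .$$
So $(y',W')$ and $(y-2y',r)$ are both balanced.

Start from the balanced pair $((s,\dots,s),d')$ and halve $\ell\ge0$ times, until $3\le W\le8$. This covers each of the $d'$ points with weight $s$. It uses at most four sets of weight $2^i$ for each $i<\ell$, and between three and eight sets of weight $2^\ell$.

**Entropy.** These weights sum to $d'$, so $\rho=d'/2^\ell$ lies in $[3,12]$. After division by $d'$, their entropy $H'$ satisfies
$$H'\le\log\rho+\frac4\rho\sum_{i\ge1}i2^{-i}=\log\rho+\frac8\rho\le\log3+\frac83 .$$
The last step holds because $\log\rho+8/\rho$ first decreases and then increases, and has equal values at 3 and 12. Including the blocks, and writing $\alpha=d'/s\in[2,3)$, the entropy of $(P_j)$ is
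$$\log\frac ds+\frac sd\,\alpha\,(H'-\log\alpha).$$
The function $\alpha(\log(3/\alpha)+8/3)$ is increasing on $[2,3]$ and equals 8 at $\alpha=3$. This gives the bound. ∎

### D.2 Proof of Theorem 5.1

Let $L=1+(\kappa-1)s/d$.

**Upper bound.** Take the sets and weights of Lemma D.1. The shared randomness is a uniform permutation $\Pi$ of $[d]$. The user sends $j$ with probability
$$P_j\,\frac{1+(\kappa-1)\mathbb 1\{x\in\Pi(S_j)\}}L,$$
and the server outputs $\Pi(S_j)$. By Lemma D.1 these probabilities sum to 1 for every $x$ and $\Pi$. Changing $x$ changes each of them by a factor of at most $\kappa$, so the scheme is $\varepsilon$-private.

Each $\Pi(S_j)$ is a uniform $s$-element set. So the output is $S$ with probability
$$\binom ds^{-1}\frac{1+(\kappa-1)\mathbb 1\{x\in S\}}L=q^{\rm ss}(S|x).$$
Averaged over $\Pi$, message $j$ has probability $P_j$ for every input. A Shannon code for $(P_j)$ gives the stated length.

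**Lower bound.** We use the equality argument of Bang and Lee (2026, Lemma 1). Let $S_j(u)$ be the set decoded from message $j$ when $U=u$. For $x\in S$ and $x'\notin S$, exactness gives
$$0=\kappa q^{\rm ss}(S|x')-q^{\rm ss}(S|x)=\mathbb E_U\sum_{j:S_j(U)=S}\big[\kappa\pi(j|x',U)-\pi(j|x,U)\big].$$
Every term is nonnegative by privacy, so every term vanishes almost surely. Hence, for almost every $u$, there are numbers $P_j\ge0$ with
$$\pi(j|x,u)=P_j\,\frac{1+(\kappa-1)\mathbb 1\{x\in S_j(u)\}}L .$$
Averaging over $x$ shows that $(P_j)$ is the law of the message under a uniform input. Summing over $j$ shows that $\sum_{j:x\in S_j(u)}P_j=s/d$ for every $x$. So $P_j\le s/d$ for all $j$, and the entropy of the message given $U=u$ is at least $\log(d/s)$. The expected length under a uniform input, and hence under some fixed input, is at least this large. ∎
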